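# The Least Favourable Elliptical Distributions for the Tail of the Kolmogorov Distance in the Worst Direction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $D_n$ be the Kolmogorov distance in the worst direction, in a fixed dimension $d$. The supremum of $\Pr(\sqrt nD_n>\lambda)$ over all sample sizes and all elliptical distributions is shown to be asymptotic to $K_d\lambda^{2d-2}e^{-2\lambda^2}$ as $\lambda\to\infty$. The constant $K_d$ is identified, and $K_2=16$. In the large-sample limit, an elliptical distribution attains $K_d$ if and only if its radius $R$ satisfies $ER^{-1}=\infty$. In the plane, no distribution vanishing on lines has a constant below 8, and the uniform distributions on all centrally symmetric convex bodies share one constant.

## § 1. Introduction

Let $P_n$ be the empirical measure of $n$ independent observations from a distribution $P$ on $R^d$. Throughout, $d\ge2$ is fixed and every hyperplane has probability zero. Put

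$$D_n=\sup_H|P_n(H)-P(H)|,\tag{1.1}$$

where $H$ runs over the open half spaces. Passing to complements shows that the absolute value may be dropped. Write

$$\eta_P(n,\lambda)=\Pr(\sqrt nD_n>\lambda),\qquad \eta_P(\lambda)=\lim_{n\to\infty}\eta_P(n,\lambda)=\Pr(\sup_HG(H)>\lambda),\tag{1.2}$$

where $G$ is the centred Gaussian process with covariance $P(H\cap H')-P(H)P(H')$.

On the line these probabilities do not depend on $P$, and the sharp bound is $2e^{-2\lambda^2}$ (Massart [1]). For spherical $P$ and $\varepsilon=\lambda/\sqrt n>d/n$, Huber [2] proved

$$\eta_P(n,\lambda)\le 2(en/d)^d\exp(-2n(\varepsilon-d/n)^2).\tag{1.3}$$

Zhu [3] gave a bound of this form for a larger class, whose two examples are the elliptical distributions and the uniform distribution on the square. He compared it with Öhrvik's empirical formulas for the noise level in projection pursuit.

Neither these bounds nor the formulas involve $P$, although the law of $D_n$ does. We therefore ask: **which of these distributions is the most likely to produce a large spurious value of $D_n$, and what is the best inequality valid for all of them?**

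Talagrand [4] replaced the power of $n$ in such bounds by a power of $\lambda$, with unspecified constants. See [5] for a recent refinement of the Vapnik–Červonenkis bound. For the limit process, the order of the tail was studied by Adler and Brown [6] for orthants and by Samorodnitsky [7] for half planes. Aldous [8, Chapter J] treats such problems heuristically. For the uniform distribution on a circle, $D_n$ is Kuiper's statistic [9], with limiting tail $8\lambda^2e^{-2\lambda^2}$.

We answer the question for the elliptical distributions as $\lambda\to\infty$, and in the plane we compare them with wider classes. Section 2 gives the theorems and their proofs. Section 3 treats the normal distribution and the square. Section 4 returns to the testing problem.

## § 2. Probability Inequalities

Let $S_d$ be the unit sphere of $R^d$ and $\omega_d$ its area. We write $g$ for a standard normal variable or vector.

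Call a norm $N$ on $R^k$ *admissible* if $N(x)=E|\xi^Tx|$ for some random vector $\xi$. There is then a continuous centred Gaussian field $W$ with $W(0)=0$ and $E(W(x)-W(x'))^2=N(x-x')$. Put $V=\sqrt2W-N$. The Pickands constant of $N$ is

$$\mathcal H(N)=\lim_{T\to\infty}T^{-k}E\sup_{[0,T]^k}e^{V}.$$

We use three standard properties (cf. [10]):

- $\mathcal H(N\circ L)=|\det L|\,\mathcal H(N)$ for invertible linear $L$;
- the norm $N_1(y)+N_2(z)$ has constant $\mathcal H(N_1)\mathcal H(N_2)$;
- $\mathcal H_1=1$, where $\mathcal H_k$ denotes the constant of the Euclidean norm of $R^k$.

Define

$$K_d=\omega_d(8/\pi)^{d-1}\mathcal H_{d-1},\qquad\text{so that }K_2=16.$$

An elliptical distribution is a nonsingular affine image of the law of $RU$, where $U$ is uniform on $S_d$ and $R>0$ is independent of $U$. Let $Y$ be the first coordinate of a uniform point of $S_{d-1}$, independent of $R$ and rescaled so that $E|Y|=1$. For $(y,z)\in R^{d-1}\times R^1$ define the admissible norm

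$$N_R(y,z)=\begin{cases}E\big|\,|y|Y+zZ\,\big|,\quad Z=R^{-1}/ER^{-1},&\text{if }ER^{-1}<\infty,\\ |y|+|z|,&\text{if }ER^{-1}=\infty.\end{cases}$$

**Theorem 1.** *For every elliptical $P$, as $\lambda\to\infty$,*

$$\eta_P(\lambda)\sim K(P)\lambda^{2d-2}e^{-2\lambda^2},\qquad K(P)=\omega_d(8/\pi)^{d-1}\mathcal H(N_R).\tag{2.1}$$

*We have $K(P)\le K_d$, with equality if and only if $ER^{-1}=\infty$. When $ER^{-1}<\infty$, the constant $K(P)$ is nondecreasing in $Z$ for the convex order. Its minimum is attained when $R$ is constant.*

**Theorem 2.** *As $\lambda\to\infty$,*

$$\sup_{P\text{ elliptical}}\ \sup_{n\ge1}\ \eta_P(n,\lambda)=(K_d+o(1))\lambda^{2d-2}e^{-2\lambda^2}.\tag{2.2}$$

**Theorem 3.** *Let $d=2$ and $\lambda\to\infty$.*

(i) *Every $P$ vanishing on lines satisfies $\eta_P(\lambda)\ge(8-o(1))\lambda^2e^{-2\lambda^2}$.*

(ii) *The bound $\sup_n\eta_P(n,\lambda)\le(16+o(1))\lambda^2e^{-2\lambda^2}$ holds uniformly over the centrally symmetric log-concave distributions. It also holds for each fixed $P$ that is halved by every line through the origin and has a positive continuous density of order $O(|x|^{-3})$.*

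(iii) *Every number in $[8,16]$ equals $K(P)$ for some spherical $P$.*

The halving assumption in (ii) is condition (iii) of [3, Theorem 1].

We first prove two lemmas. Part (b) of the first is in the spirit of Dieker and Yakir [11]. The second follows the method of Pickands, as presented in [10].

**Lemma 1.** *Let $N$ and $N'$ be admissible.*

(a) *If $N\le N'$, then $\mathcal H(N)\le\mathcal H(N')$.*

(b) $\mathcal H(N)=\lim_{m\to\infty}m^k\Pr(V\le0\text{ on }m^{-1}\mathbb Z^k)$.

(c) *Let $N'(y,z)=|y|+|z|$. If $N(y,0)=|y|$, $N(0,z)=|z|$ and $N\ne N'$, then $\mathcal H(N)<\mathcal H(N')$.*

*Proof.* Under the density $e^{V(x)}$, the field $V(x+\cdot)-V(x)$ has the original law of $V$. Hence

$$EF(e^{V(x+\cdot)})=EF(e^V)\tag{2.3}$$

for every nonnegative functional $F$ that is homogeneous of degree one.

(a) Put $\Delta=N'-N$. Let $V_s$ be the field of $N+s\Delta$, built from $\sqrt{1-s}\,W+\sqrt s\,W'$ with $W,W'$ independent. For $b>1$ put $I(B)=\int_Be^{bV_s}$. For a cube $J$, Gaussian integration by parts gives

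$$\frac d{ds}EI(J)^{1/b}=\frac{b-1}2E\Big[I(J)^{1/b-2}\iint_{J\times J}\Delta(x-x')e^{bV_s(x)+bV_s(x')}dx\,dx'\Big].\tag{2.4}$$

This is nonnegative. Integrate over $s$ and let $b\to\infty$.

(b) Let $L=[0,T]^k\cap m^{-1}\mathbb Z^k$, with $T$ an integer. Splitting according to the location of the maximum and using (2.3), we get

$$E\max_Le^V=\sum_{x\in L}\Pr(V\le0\text{ on }L-x).$$

After division by $T^k$, this tends to $m^k\Pr(V\le0\text{ on }m^{-1}\mathbb Z^k)$. By (2.3), the expected error in replacing $[0,T]^k$ by $L$ is at most $T^k$ times the expected error for the unit cube. The latter tends to zero as $m\to\infty$.

(c) The triangle inequality gives $\Delta\ge0$. Choose $x_0=(y_0,z_0)$ with $\Delta(x_0)>0$. Then $y_0\ne0$ and $z_0\neq0$. Let $B_0,B_1$ be small balls about $0$ and $x_0$, with $\Delta\ge c>0$ on $B_1-B_0$.

In (2.4) keep only the integer translates of $B_0\times B_1$, replace $I(J)$ by $I(R^d)$, and apply (2.3). By Fatou's lemma it suffices to show, for each $0<s<1$, that

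$$\liminf_{b\to\infty}\ b\,E\big[I(B_0)I(B_1)I(R^d)^{1/b-2}\big]>0.\tag{2.5}$$

Note that almost surely $V_s$ tends to $-\infty$ linearly at infinity.

Write $W'(y,z)=W_1(y)+W_2(z)$, where $W_2$ is a Brownian motion. Let $\xi$ be the increment of $\sqrt{2s}\,W_2$ from $z_0/3$ to $2z_0/3$. Then $V_s=V^\circ+\xi h$, where $V^\circ$ is independent of $\xi$, $0\le h\le1$, $h=0$ on $B_0$, and $h=1$ on $B_1$.

Given $V^\circ$, exactly one value $\xi_*$ of $\xi$ makes the maxima of $V_s$ on $B_0$ and $B_1$ equal. Let $\mathcal A$ be the event that, for $\xi=\xi_*$, the supremum outside the two balls is strictly smaller.

The value $\xi_b$ that makes $I(B_0)=I(B_1)$ tends to $\xi_*$. On $\mathcal A$, for $|\xi-\xi_b|\le1/b$, the three integrals in (2.5) are comparable as $b\to\infty$, and their $b$-th roots have a positive limit. Integrating over $\xi$ and using Fatou's lemma, we obtain (2.5) provided $\Pr(\mathcal A)>0$.

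To verify this, consider the normal variable

$$M=V_s(0,0)+V_s(y_0,z_0)-V_s(y_0,0)-V_s(0,z_0).$$

Its variance is $2(1-s)\{\Delta(y_0,z_0)+\Delta(y_0,-z_0)\}>0$, so $\Pr(M>0)>0$. Fix a path with $M>0$. Add to it $\phi(y)+\psi(z)$, where $\phi$ has high narrow smooth peaks at $0,y_0$, the function $\psi$ has such peaks at $0,z_0$, and both vanish elsewhere.

The sum has four peaks that dominate the rest of the field. The addition does not change $M$. So we may choose the heights to make the values at $(0,0)$ and $(y_0,z_0)$ equal, and larger by $M/2$ than the values at the other two corners. If the peaks are narrow enough, the new path lies in $\mathcal A$.

This conclusion survives small uniform perturbations, so countably many pairs $(\phi,\psi)$ suffice. One of them therefore moves $V_s$ into $\mathcal A$ with positive probability. Up to additive constants, smooth functions of compact support lie in the Cameron–Martin spaces of $W_1$ and $W_2$. Hence $\Pr(\mathcal A)>0$. ∎

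Let $A(a,p)$ be the half space with direction $a\in S_d$ and probability $p$. In the plane we shall also allow the directions to be relabelled. For two half spaces $A(a,p)$ and $A(a',q)$ write

$$\rho=P(A(a,p)\triangle A(a',q)),\qquad \alpha=\angle(a,a')/\pi,\qquad\beta=|p-q|.$$

**Lemma 2.** *Let $N(y,z)$ be admissible and depend only on $|y|$ and $|z|$. Suppose that $c(\alpha+\beta)\le\rho\le C(\alpha+\beta)$ for $p,q$ near $1/2$. Suppose also that*

$$|\rho-N(\alpha,\beta)|\le\mu([p\wedge q,p\vee q])+o(\alpha+\beta)\tag{2.6}$$

*uniformly as $\alpha\to0$ and $p,q\to1/2$, where $\mu$ is a measure with $\mu([\frac12-s,\frac12+s])=o(s)$. Then (2.1) holds with $N$ in place of $N_R$.*

*Proof.* By Borell's inequality, the levels outside the band $|p-\frac12|\le\lambda^{-1/4}$ contribute $o(e^{-2\lambda^2})$. In the band, magnify angles by $8\lambda^2/\pi$ and levels by $8\lambda^2$. Put $\Psi(p)=\Pr(\sqrt{p(1-p)}\,g>\lambda)$. Over bounded magnified distances, $\Psi$ changes by a factor $1+o(1)$. By Laplace's method, its integral over the magnified band is

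$$\Lambda=\omega_d(8\lambda^2/\pi)^{d-1}\,8\lambda^2\int\Psi\,dp\sim\omega_d(8/\pi)^{d-1}\lambda^{2d-2}e^{-2\lambda^2}.$$

Fix $x=(a,p)$. For $x'=(a',q)$ write $G(x')=k(x')G(x)+\tilde G(x')$, with $\tilde G$ independent of $G(x)$. Since $\beta\le\rho$,

$$1-k(x')=\frac{\rho-(q-p)(1-2p)}{2p(1-p)}=(2+o(1))\rho .$$

The increment of $\tilde G$ between two half spaces at distance $\rho$ has variance at most $\rho$, and equal to $\rho+O(\rho^2)$. Put

$$V_x=4\lambda\{\tilde G-(1-k)\lambda\}.$$

Since $\Psi$ decreases in $|p-\frac12|$, we have $\int\Psi\,d\mu=o(\int\Psi\,dp)$ on the band. By Markov's inequality we can discard levels carrying a vanishing share of $\Lambda$ so that, uniformly at the remaining *good* levels, every bounded magnified neighbourhood has $\mu$-measure $o(\lambda^{-2})$.

By (2.6), at good levels $V_x$ converges weakly to $V$ on bounded magnified sets. At all levels, the bound $\rho\le C(\alpha+\beta)$ gives tightness, and uniformly subgaussian suprema on such sets.

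For the upper bound, cover the band by approximate cubes of magnified side $T$, with asymptotically negligible overlap. Take a cube with corner $x$. On it, $\sup G>\lambda$ exactly when

$$G(x)>\lambda-\sup\frac{V_x}{4\lambda k}.$$

The hazard rate of $G(x)$ below $\lambda$ is at most $(4+o(1))\lambda$. So this event has probability at most $\Psi(p)E\exp\{(1+o(1))\sup V_x\}$. Summing over the cubes gives

$$\limsup\eta_P(\lambda)/\Lambda\le T^{-d}E\sup_{[0,T]^d}e^V.$$

Now let $T\to\infty$.

For the lower bound, place in the band a uniformly separated grid that locally approaches $m^{-1}\mathbb Z^d$, except over a vanishing fraction of the sphere. Since $k\le1$, the conditions $G(x)>\lambda$ and $V_x\le0$ force $x$ to maximize $G$ on the grid. Ties have probability zero, so

$$\eta_P(\lambda)\ge\sum_x\Psi(p)\Pr(V_x\le0\text{ on the grid}).$$

We have $\Pr(V_x(x')>0)\le e^{-\lambda^2\rho}$. Because $\rho\ge c(\alpha+\beta)$, the sum of these bounds over distant grid points is uniformly small. Hence

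$$\liminf\eta_P(\lambda)/\Lambda\ge m^d\Pr(V\le0\text{ on }m^{-1}\mathbb Z^d),$$

and Lemma 1(b) applies. ∎

*Proof of Theorem 1.* By affine invariance, let $P$ be the law of $RU$. Let $f$ be the density of $U_1$ and put $c_d=f(0)$. We check the hypotheses of Lemma 2.

Let $t\le t'$ be the thresholds of two half spaces. Let $\rho_r$ be the probability of their symmetric difference given $R=r$, and put $\beta_r=\Pr(t<rU_1\le t')$. Then $E\rho_R=\rho$ and $E\beta_R=\beta$. Rotating a spherical cap through the angle $\pi\alpha$ changes it by a set of probability at most $\alpha$. Thus

$$\beta_r\le\rho_r\le\alpha+\beta_r.\tag{2.7}$$

Write $U=a\cos\phi+v\sin\phi$, where $v$ is a uniform unit vector orthogonal to $a$. The angle $\phi$ is independent of $v$ and has density $c_d\sin^{d-2}\phi$. Let $\alpha,t/r,t'/r\to0$. To first order, the two boundaries cut the meridian through $v$ at angles differing by $\pi\alpha v_1+(t-t')/r$. Since $\pi c_dv_1$ has the law of $Y$,

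$$\rho_r=E|\alpha Y+\beta_r|+o(\alpha+\beta_r).$$

Use this for $r\ge r_0$. For $r<r_0$ the error is at most $\alpha$, by (2.7). As $r_0>0$ is arbitrary,

$$\rho=E|\alpha Y+\beta_R|+o(\alpha+\beta).\tag{2.8}$$

The expectation is at least $\max(\alpha,\beta)$. For angles bounded away from zero we may use $\rho\ge\alpha-|p-\frac12|-|q-\frac12|$. Together with (2.7), these give the first hypothesis of Lemma 2.

Suppose $ER^{-1}=\infty$. By Fatou's lemma, the marginal density $E[R^{-1}f(t/R)]$ tends to infinity as $t\to0$. Hence $\beta_r=o(\beta)$ uniformly in $r\ge r_0$, and

$$0\le\alpha+\beta-E|\alpha Y+\beta_R|\le2E\min(\alpha|Y|,\beta_R)\le2\alpha\Pr(R<r_0)+o(\beta).$$

So (2.6) holds with $N=N_R$ and $\mu=0$.

Suppose $ER^{-1}<\infty$, and put $e(t)=E[R^{-1}|f(t/R)-c_d|]$. Since $\Pr(|U_1|\le x)\le Cx$, dominated convergence gives $\int_{-s}^se=o(s)$. Also

$$E|\beta_R-c_d(t'-t)/R|\le\int_t^{t'}e,\qquad\text{whence}\qquad E|\beta_R-\beta Z|\le2\int_t^{t'}e.$$

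Moreover $\frac12-p\sim c_dt\,ER^{-1}$. So (2.6) holds with $N=N_R$, where $\mu$ is the image of $2e(t)dt$ under $t\mapsto p$. This proves (2.1).

If $ER^{-1}=\infty$, the product rule gives $K(P)=K_d$. Otherwise $N_R(1,1)<2$, because $Y$ and $Z$ have opposite signs with positive probability. Lemma 1(c) then gives $K(P)<K_d$. Finally, the integrand defining $N_R$ is convex in $Z$, so the remaining assertions follow from Lemma 1(a). ∎

To cover all sample sizes we need a substitute for Gaussian comparison. The next lemma is the familiar stability of the lower orthant order under convolution. We write $\#A$ for the number of sample points in $A$.

**Lemma 3.** *Let $(A_j)$ and $(B_j)$ be finite families of events. Suppose that $P(\bigcup_{j\in S}A_j)\le Q(\bigcup_{j\in S}B_j)$ for every index set $S$. Then, for samples of size $n$ from $P$ and $Q$ and any numbers $c_j$,*

$$\Pr(\#A_j>c_j\text{ for some }j)\le\Pr(\#B_j>c_j\text{ for some }j).$$

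*Proof.* Replace the indicator vectors of the observations one at a time. Given the other $n-1$ vectors, either the event has already occurred, or it occurs exactly when the remaining point lies in a certain union. ∎

For a finite set $S$ of vectors put $w(S)=(2\pi)^{-1/2}E\max_{a\in S}g^Ta$. Thus $w(\{a,a'\})=|a-a'|/(2\pi)$.

**Lemma 4.** *For each $\delta>0$ there is $\kappa>0$ such that*

$$P\Big(\bigcup_{a\in S}A(a,p)\Big)\le p+(1+\delta)w(S)\tag{2.9}$$

*for all spherical $P$, all $p$, and all finite $S\subset S_d$ of diameter at most $\kappa$.*

*Proof.* Condition on $R$. We must bound the excess of the uniform probability of a union of caps, of common angular radius $\psi$, over that of one cap. Let $h$ be the angular diameter of $S$, so that $w(S)\ge\sin(h/2)/\pi$. If $d=2$, the excess is at most $h/(2\pi)$, which suffices.

Let $d\ge3$, and use the coordinates $(\phi,v)$ about a point $a_0\in S$. A point $u$ of the union that lies outside the cap at $a_0$ has $\psi\le\phi\le\psi+h$. If $\sin\psi\le\sqrt h$, such points have probability $O(h^{3/2})$. Otherwise we use, for $a\in S$,

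$$a^Tu=\cos\psi-(\phi-\psi-a^Tv)\sin\psi+O(h^2).$$

It follows that $\phi-\psi\le\max_Sa^Tv+O(h^{3/2})$. The excess is therefore at most $c_dE\max_Sa^Tv+O(h^{3/2})$. The first term equals $w$ of the projection of $S$ on $a_0^\perp$, which is at most $w(S)$. ∎

*Proof of Theorem 2.* The lower bound follows from Theorem 1. For the upper bound, take any sequence of triples $(P,n,\lambda)$ with $P$ spherical and $\lambda\to\infty$. Put $\varepsilon=\lambda/\sqrt n$. Passing to a subsequence, we may assume that $\varepsilon$ is bounded away from zero or tends to zero.

In the first case, apply Lemma 4 to small patches of directions and finitely many levels. For each $\delta>0$ this gives a bounded number of sets such that every half space lies in one of them, with excess probability at most $\delta$. Krafft's binomial inequality [12] then yields

$$\eta_P(n,\lambda)\le C_\delta\exp\{-2n(\varepsilon-\delta)^2-\tfrac49n(\varepsilon-\delta)^4\}.$$

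For small $\delta$ this is $o(e^{-2\lambda^2})$.

Now let $\varepsilon\to0$. Fix $T,\delta>0$ and a small $\kappa>0$, and put $p_1=\frac12-\kappa$, $p_2=\frac12+\kappa$. Let $M$ be the supremum of $\#H-nP(H)$ over the half spaces with $P(H)\notin[p_1,p_2]$. Then $EM\le C\sqrt n$ by [13, §2.14]. Bousquet's inequality [14] states that

$$\Pr(M\ge EM+x)\le\exp\Big\{-\frac{x^2}{2n(\frac14-\kappa^2)+4EM+2x/3}\Big\}.$$

So these levels contribute $o(e^{-2\lambda^2})$. We treat the remaining levels in three steps.

1) *Comparison.* Put $r=\pi/(8\lambda^2)$. For large $\lambda$, the sphere is covered by at most $\omega_d(rT)^{1-d}$ images of $J=[0,T]^{d-1}$ under maps with Lipschitz constant $(1+\delta)r$. Fix one such map $x\mapsto a(x)$.

Let $\Gamma=S_{d-1}\times[-dT,dT]$ and $C_x=\{(v,h)\in\Gamma:h<v^Tx\}$. Normalize the uniform measure $\nu$ on $\Gamma$ so that

$$\nu\Big(\bigcup_{x\in S}C_x\Big)=\tfrac12\nu(\Gamma)+w(S)\qquad(S\subset J\text{ finite}).$$

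In particular $\nu(C_x\triangle C_{x'})=|x-x'|/\pi$. Give $\Gamma$ the measure $(p_2/p_1)(1+\delta)^2r\nu$, whose total mass tends to zero. Enlarge it to a probability space containing a set $F$, disjoint from $\Gamma$, such that each $C_x\cup F$ has probability $p_2$.

Attach to each point an independent mark $\xi$, uniform on $[0,p_2]$, and call the resulting law $Q$. The set

$$B(x,p)=(C_x\cup F)\cap\{\xi\le p\},\qquad p_1\le p\le p_2,$$

has probability $p$. Take finitely many pairs $(x_j,q_j)$, and let $q=\max q_j$. Counting separately the marks below and above $p_1$, we get

$$Q\Big(\bigcup B(x_j,q_j)\Big)\ge q+(1+\delta)^2r\,w(\{x_j\})\ge P\Big(\bigcup A(a(x_j),q_j)\Big).$$

The second inequality uses (2.9) at the level $q$ and the Sudakov–Fernique inequality. By Lemma 3 and separability, we may replace the half spaces by the sets $B(x,p)$.

2) *The supremum over levels.* We use the martingale from Reeve's proof [15] of Massart's inequality. As $p$ decreases, the sample in $B(x,p)$ is thinned binomially. So for $\zeta>0$, the processes $(1+\zeta/p)^{\#B(x,p)}$ are reverse martingales in one common filtration. Their supremum over $x$ is a reverse submartingale.

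Take $\zeta=2\varepsilon+\frac83\varepsilon^2$. Taylor expansion gives

$$(p+\varepsilon)\log(1+\zeta/p)-\log(1+\zeta)=2\varepsilon^2+\tfrac23(p^{-1}-2)^2\varepsilon^3+b(p)\varepsilon^4+O(\varepsilon^5),$$

where $b$ is continuous and $b(\frac12)=\frac49$. For small $\kappa$ and $\varepsilon$, this is at least $2\varepsilon^2$ throughout $[p_1,p_2]$. Put $\tau=\log(1+\zeta/p_1)$. Doob's inequality gives

$$\begin{aligned}\Pr(\#B(x,p)>n(p+\varepsilon)\text{ for some }x,p)&\le e^{-2\lambda^2}(1+\zeta)^{-n}E\sup_xe^{\tau\#B(x,p_1)}\\&=e^{-2\lambda^2}\tilde E\sup_xe^{L(x)}.\end{aligned}\tag{2.10}$$

Here $L(x)=\tau\{\#B(x,p_1)-\#B(0,p_1)\}$. Under $\tilde E$, the observations have density $\exp(\tau1_{B(0,p_1)})/(1+\zeta)$ with respect to $Q$.

3) *The supremum over directions.* Only the observations in $\Gamma\cap\{\xi\le p_1\}$ affect $L$. Their number $m$ is binomial, with mean of order $nr\asymp\tau^{-2}\to\infty$. Given $m$, they are independent with density $1+O(\varepsilon)$ relative to the uniform law on $\Gamma$.

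Put $\gamma=(1+\delta)^2/(4p_1^2)$. Since $\tau\sim2\varepsilon/p_1$,

$$\tilde EL(x)\to-\gamma|x|,\qquad\operatorname{Var}(L(x)-L(x'))\to2\gamma|x-x'|.$$

The sets $C_x$ form a Vapnik–Červonenkis class, for which the central limit theorem is uniform in the underlying law [13, §2.8]. Thus $L$ converges weakly, in the uniform norm, to $V(\gamma\,\cdot)$, where $V$ is the field of the Euclidean norm.

Given $m$, the mean of $\sup L$ is at most $C(\tau^2m+\tau\sqrt m)$. The bounded differences inequality gives $\tilde E(e^{2\sup L}\mid m)\le e^{C(1+\tau^2m)}$, whose expectation is bounded. So the last expectation in (2.10) converges. Summing over the cover, we obtain

$$\limsup\lambda^{2-2d}e^{2\lambda^2}\eta_P(n,\lambda)\le\omega_d(8/\pi)^{d-1}T^{1-d}E\sup_{[0,\gamma T]^{d-1}}e^V.$$

Let $T\to\infty$, and then let $\delta,\kappa\to0$. ∎

*Proof of Theorem 3.* We begin with (iii). Take $R=\xi^s$, with $\xi$ uniform on $(0,1)$ and $0\le s\le1$. For $s<1$ we have $Z=(1-s)\xi^{-s}$ and

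$$N_R(y,z)=E\max(|y|,|z|Z)=|y|+|z|-E\min(|y|,|z|Z).$$

Hence $N_R$ is continuous in $s\in[0,1]$. By Lemma 1(a) and scaling, so is $K(P)=16\mathcal H(N_R)$. At $s=1$ it equals 16. At $s=0$ the norm is $\frac12|y+z|+\frac12|y-z|$, so $K(P)=8$, in agreement with Kuiper.

(i) Take a halving line as the horizontal axis. For $x,y\in[\delta,\frac12-\delta]$ there is a half plane

$$H^+(x,y)=\{u:u_1>t+mu_2\}$$

with mass $x$ above the axis and mass $y$ below it. Indeed, the pairs $(m,t)$ giving upper mass $x$ form a connected set. On it, the lower mass tends to $0$ as $m\to-\infty$ and to $\frac12$ as $m\to\infty$. In the same way there are half planes $H^-(x,y)$ facing left.

Within either family, $\rho\ge|x-x'|+|y-y'|$. Equality holds for the uniform distribution on the circle, and the variances are the same. By Slepian's inequality, each family exceeds $\lambda$ with at least the probability that it has for the circle.

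For the circle, the position of the maximizing arc is uniform and independent of its length and of the maximum. Given that the maximum exceeds $\lambda$, the length tends to $\frac12$ in probability. So each family exceeds $\lambda$ with probability at least $(\frac12-2\delta-o(1))\,8\lambda^2e^{-2\lambda^2}$.

The boundaries of any $H^+$ and $H^-$ fail to cross on at least one side of the axis. On that side the two sets are disjoint or cover it. Hence $\rho\ge2\delta$, and

$$\operatorname{Var}\tfrac12\{G(H^+)+G(H^-)\}\le(1-2\delta)/4.$$

By Borell's inequality, the probability that both families exceed $\lambda$ is $o(e^{-2\lambda^2})$. Add the two lower bounds and let $\delta\to0$.

(ii) Put the centre at the origin. Relabel the directions so that $\rho=\alpha$ when $p=q=\frac12$. This is possible because the halving lines through the origin sweep out total mass one in half a turn.

First let $P$ have a positive continuous density of order $O(|x|^{-3})$. Let $f_p(u)$ be this density along the boundary of $A(a,p)$, and let $\bar u$ be its centre of mass. By implicit differentiation, a line that turns at constant level $p$ pivots about $\bar u$. It therefore sweeps out mass at the rate

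$$\sigma(a,p)=\int|u-\bar u|f_p(u)\,du$$

per unit of the original angle. This function is positive and continuous. Hence $\sigma(a,p)\le(1+\delta)\sigma(a,\frac12)$ for all $a$ when $p$ is near $\frac12$.

If the density is also even and log-concave, then for $x,y>0$,

$$f_{1/2}(\sqrt{xy})\ge f_{1/2}\big(\tfrac{x+y}2\big)\ge\{f_p(\bar u+x)f_p(\bar u-y)\}^{1/2}.$$

Following Ball [16], apply the Prékopa–Leindler inequality in the variables $\log x$ and $\log y$. This gives

$$\int_0^\infty uf_{1/2}(u)du\ge\Big\{\int_0^\infty xf_p(\bar u+x)dx\int_0^\infty yf_p(\bar u-y)dy\Big\}^{1/2}.$$

The two integrals on the right are equal. Thus $\sigma(a,p)\le\sigma(a,\frac12)$ for every $p$, and $\rho\le\alpha$ whenever $p=q$. By Gaussian smoothing, this last inequality holds for every symmetric log-concave law.

Now order the directions of a small set $S$. Each new half plane adds to the union at most half its distance $\rho$ from the preceding one. This proves (2.9), at all levels for the log-concave laws, and near $p=\frac12$ for the fixed law.

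The upper bound in Theorem 2 used only (2.9) near $\frac12$, together with a finite family of covering sets of small excess. For the log-concave laws that family comes from (2.9), as before. For a fixed law it comes from compactness, since lines have probability zero. ∎

## § 3. Two Examples

We now locate the two most familiar distributions covered by [3] within the range found above.

**Example 1.** Let $P$ be normal, and write $K_{\rm nor}=K(P)$. Near the median level, $\rho\sim(2\pi)^{-1/2}E|\pi\alpha g+t'-t|$. Hence

$$N_R(y,z)=E\big|\sqrt{\pi/2}\,|y|g+|z|\big|.$$

Replacing the absolute value by multiplication by the sign of $g+s$, where $s>0$, gives

$$N_R(y,z)\ge e^{-s^2/2}|y|+\Pr(|g|\le s)|z|\ge e^{-s^2/2}\big(|y|+s\sqrt{2/\pi}\,|z|\big).$$

Take $s=d^{-1/2}$. Since $ER^{-1}<\infty$, Lemma 1(a) and Theorem 1 yield

$$1<K_d/K_{\rm nor}\le\sqrt{\pi ed/2}.\tag{3.1}$$

So the normal distribution is not least favourable in any dimension $d\ge2$. A spherical law whose radius is uniform on $(0,1)$, or exponential, always is.

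For $d=2$ we have $N_R\le N_R(1,1)\max(|y|,|z|)$, and $N_R(1,1)=e^{-1/\pi}+\operatorname{erf}(\pi^{-1/2})<1.303$. Therefore $K_{\rm nor}\le8N_R(1,1)^2<13.6$.

**Example 2.** Let $P$ be uniform on a centrally symmetric convex body of area one in the plane, for instance the square. Relabel the directions as in the proof of Theorem 3(ii).

Consider a moving chord of half length $\ell$, with angular velocity $\dot\theta$, whose level changes at the rate $\dot p$. It sweeps out mass at the rate

$$\int_{-\ell}^{\ell}\Big|u\dot\theta+\frac{\dot p}{2\ell}\Big|du=N_0(\ell^2\dot\theta,\dot p),\qquad N_0(y,z)=E|2\xi y+z|,$$

where $\xi$ is uniform on $[-1,1]$. As $p\to\frac12$, the half length converges uniformly to that of the parallel central chord. Hence $\ell^2\dot\theta=(1+o(1))\dot\alpha$.

Moving linearly in $(\alpha,p)$ gives $\rho\le(1+o(1))N_0(\alpha,\beta)$. Moving along the pencil of the two lines sweeps each point at most once, and the triangle inequality for $N_0$ then gives the reverse bound. So Lemma 2 applies with $\mu=0$, and

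$$\eta_P(\lambda)\sim K_0\lambda^2e^{-2\lambda^2},\qquad K_0=16\mathcal H(N_0).\tag{3.2}$$

The shape of the body does not enter. In particular, the square and the disc have exactly the same constant.

The variables $2|\xi|$ and $\sqrt{\pi/2}\,|g|$ both have mean one. Their densities cross twice, with the second larger at both ends, so the first is smaller in the convex order. Since $N_0(y,z)=E\max(2|\xi y|,|z|)$ and $N_0(1,1)=5/4$, we obtain

$$8\le K_0\le K_{\rm nor}<13.6,\qquad K_0\le12.5.\tag{3.3}$$

## § 4. Discussion of the Testing Problem

Suppose that $D_n$ is used to test a specified distribution $P$ at a small level $\gamma$. By Theorem 2, the smallest critical value $\lambda_\gamma$ that is valid for every elliptical $P$ and every $n$ satisfies

$$2\lambda_\gamma^2=\log\frac1\gamma+(d-1)\log\Big(\frac12\log\frac1\gamma\Big)+\log K_d+o(1)\qquad(\gamma\to0).\tag{4.1}$$

In the far tail, the factor in front of $e^{-2n\varepsilon^2}$ is thus a power of $n\varepsilon^2$. In the two empirical formulas quoted in [3], it is a power of $n$ and a constant, respectively.

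One may instead take the critical value from simulated normal samples. In the large-sample limit, the true level under an elliptical $P$ is then $(K(P)/K_{\rm nor}+o(1))\gamma$. By (3.3), the same calibration is asymptotically safe for the square. It is unsafe whenever $ER^{-1}=\infty$. In that case the level is exceeded by a factor of at most $\sqrt{\pi ed/2}$, and in the plane the factor lies between 1.17 and 2.

The excess is caused by mass near the centre. When $ER^{-1}=\infty$, shifting a nearly central hyperplane mainly crosses observations close to the centre, while turning it mainly crosses the others. The search over thresholds and the search over directions then draw on asymptotically independent noise.

The terms $o(1)$ above are not explicit, and we know no closed form for $\mathcal H_k$ when $k\ge2$. Lemma 1(a) gives $k^{-k/2}\le\mathcal H_k\le1$. For $d\ge3$, we have not determined the least favourable distribution among all those halved by every hyperplane through the origin.

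## References

[1] Massart, P., The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, *Ann. Probab.*, **18** (1990), 1269–1283.

[2] Huber, P. J., Spurious structure? or improved bounds for the Kolmogorov index, Research Report, Harvard Univ. (1988); quoted from [3].

[3] Zhu Lixing, The probability inequalities for the supreme of the empirical processes and applications to the testing of data structure, *Chin. Ann. of Math.*, **12B** (1991), 445–453.

[4] Talagrand, M., Sharper bounds for Gaussian and empirical processes, *Ann. Probab.*, **22** (1994), 28–76.

[5] Iosevich, A., Vagharshakyan, A. & Wyman, E., A refinement of Vapnik–Chervonenkis' theorem, arXiv:2601.16411 (2026).

[6] Adler, R. J. & Brown, L. D., Tail behaviour for suprema of empirical processes, *Ann. Probab.*, **14** (1986), 1–30.

[7] Samorodnitsky, G., Probability tails of Gaussian extrema, *Stochastic Process. Appl.*, **38** (1991), 55–84.

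[8] Aldous, D., *Probability Approximations via the Poisson Clumping Heuristic*, Springer, 1989.

[9] Kuiper, N. H., Tests concerning random points on a circle, *Indag. Math.*, **22** (1960), 38–47.

[10] Piterbarg, V. I., *Asymptotic Methods in the Theory of Gaussian Processes and Fields*, Amer. Math. Soc., 1996.

[11] Dieker, A. B. & Yakir, B., On asymptotic constants in the theory of extremes for Gaussian processes, *Bernoulli*, **20** (2014), 1600–1619.

[12] Krafft, O., A note on exponential bounds for binomial probabilities, *Ann. Inst. Statist. Math.*, **21** (1969), 219–220.

[13] van der Vaart, A. W. & Wellner, J. A., *Weak Convergence and Empirical Processes*, Springer, 1996.

[14] Bousquet, O., A Bennett concentration inequality and its application to suprema of empirical processes, *C. R. Math. Acad. Sci. Paris*, **334** (2002), 495–500.

[15] Reeve, H. W. J., A short proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality, arXiv preprint (2024).

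[16] Ball, K., Logarithmically concave functions and sections of convex sets in $R^n$, *Studia Math.*, **88** (1988), 69–84.
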